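# Adaptive Coarse Spaces Below the Surface Law for the Finite Difference Helmholtz Equation in Random Media

Claude

*Autonomous unpublished manuscript*

**Abstract.** The size of the coarse problem limits two-level domain decomposition methods for the Helmholtz equation. We consider the $(2d+1)$-point scheme in dimension $d\ge2$ with $(kh)^2\in(0,4d)$ fixed. In a constant medium, a two-level iteration that halves the error, and whose first level acts over a small distance $H$, needs a coarse space of dimension at least of order $k^{d-1}/H$. We prove that arbitrarily weak disorder breaks this surface law. Suppose the coefficient has independent, identically distributed nodal perturbations whose density is compactly supported, is positive at zero, and has a Lipschitz square root. Then, for almost every $kh$, a coarse space of expected dimension $O\big(k^{d-1}H^{-1}(kH)^{-\alpha}\big)$ suffices. The exponent $\alpha>0$ is not explicit. The space is selected by local Hermitian eigenproblems with a threshold depending only on $d$. For every medium its dimension is minimal up to constant factors in the dimension and in $H$. The main step is a polynomial improvement of the ballistic transport bound for the Anderson model. It holds for such densities on compact energy intervals inside the spectrum, in every dimension and at every disorder strength.

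## 1. Introduction

Time-harmonic waves in a heterogeneous medium are modeled by the Helmholtz equation. On $\Omega=(0,1)^d$, $d\ge2$, with squared refractive index $\mathfrak n$ and an impedance boundary condition, it reads
$$
-\Delta u-k^2\mathfrak n\,u=f\ \text{ in }\Omega,\qquad \partial_\nu u+iku=g\ \text{ on }\partial\Omega. \tag{1.1}
$$
For large $k$ the discrete systems are large and strongly indefinite. Local solves on subdomains of size $H$ move information only a distance $O(H)$ per iteration, so a scalable method needs a global coarse problem. That problem then tends to dominate the cost.

Several coarse spaces are known to give wavenumber-independent convergence under suitable stability and resolution assumptions. They use local Helmholtz solutions [15, 17], eigenfunctions of the indefinite operator [5], edge multiscale functions [12], or piecewise polynomials [13]; see [6] for a comparison of spectral coarse spaces. Yu, Sarkis, Li, and Zhang [23] proposed algebraic nonoverlapping (NOSAS) preconditioners, which move nearly resonant local modes into the global problem and select further modes by a threshold. They prove convergence when the threshold is small compared with the inf-sup constant. They do not estimate the number of selected modes, and in practice they tune the threshold to keep that number small. This raises two questions. How small can the coarse space be in a given medium, and can a local rule find it?

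In a constant medium about $(kH)^{d-1}$ waves cross each subdomain, which leads to a coarse dimension of order $k^{d-1}/H$; see [9] for related rank bounds. We call this the *surface law*. At a fixed number of points per wavelength it is the order of the entire interface. An estimate valid for all media with given coefficient bounds also covers a constant medium, so it cannot do better. Physical arguments, however, predict that only a small fraction of these waves crosses a large disordered sample [7, 21].

We prove that the surface law does fail in disordered media. All results concern finite differences with $kh$ fixed.

1. For every nonsingular nearest-neighbor matrix, a local eigenproblem with threshold $3^{-d}/4$ gives a two-level method whose convergence rate depends only on $d$ (Theorem 3.1). Its coarse dimension is at most a constant times that of any two-level iteration that halves the error and whose first level has range a small multiple of $H$ (Theorem 3.2).
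2. In a constant medium, all such iterations obey the surface law once $H$ is small enough (Corollary 3.3).
3. Under independent, identically distributed nodal perturbations with a regular compactly supported density, the expected coarse dimension is smaller by a factor $(kH)^{-\alpha}$, for almost every admissible $kh$. A bounded compactly supported density, such as the uniform one, gives a logarithmic gain on average over $kh$ (Theorem 5.2).

The third result is the main one. It rests on a bound for the spreading of waves in the Anderson model (Theorem 4.1). Ballistic motion is excluded when the spectrum is pure point [19], and localization is classical at strong disorder [2]. At weak disorder, diffusion has been proved for times bounded by an inverse power of the disorder strength [4, 10]. On trees, transport can remain ballistic [1]. We are not aware of an earlier bound below the ballistic one that holds for all times at a fixed weak disorder in $d\ge3$. The proof uses neither localization nor a perturbation expansion. Local resonances, the difficulty addressed in [23], supply the scattering that drives the argument.

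The exponent $\alpha$ comes from a compactness argument, so the result is asymptotic and does not predict savings at a given problem size. Unlike those of [23], our local solves also use the neighboring subdomains.

Section 2 fixes the notation. Section 3 constructs the preconditioner and compares it with all others. Section 4 proves the transport bound, and Section 5 deduces the coarse dimension. Section 6 concludes.

## 2. Discretization and Domain Decomposition Notation

Let $h=1/n$ and index the nodes by $\Omega_h=\{1,\dots,n\}^d$. Distances in $\mathbb Z^d$ are taken in the maximum norm, and $x\sim y$ means that $x$ and $y$ are joined by a lattice edge. The lattice Laplacian
$$
(Au)(x)=\sum_{y\sim x}\big(u(x)-u(y)\big)
$$
has spectrum $[0,4d]$ on $\ell^2(\mathbb Z^d)$. After multiplication by $h^2$, the finite difference form of (1.1) is $Bu=f$, where
$$
B=A_\Omega+\omega-\lambda+\Gamma,\qquad \lambda=(kh)^2. \tag{2.1}
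$$
Here $A_\Omega$ is the principal submatrix of $A$, and $\omega=\operatorname{diag}(\omega_x)$ is given by $\mathfrak n(x)=1-\omega_x/\lambda$. The deterministic diagonal matrix $\Gamma$ is supported on the boundary nodes, meaning those with a neighbor outside $\Omega_h$, and $\operatorname{Im}\Gamma\ge0$. This covers the cell-centered impedance, Dirichlet, and Neumann conditions.

We write $\langle u,v\rangle=\sum\overline{u(x)}v(x)$, with norm $\|\cdot\|$. For fixed $kh$ this norm is equivalent, after scaling, to the Helmholtz energy norm. The superscripts $T$ and $*$ denote the transpose and the adjoint, and $\delta_x$ is the unit vector at $x$. Throughout, $I$ is a compact interval of values of $\lambda$.

**Assumption 2.1 (Random medium).** The $\omega_x$, $x\in\mathbb Z^d$, are independent real random variables with a common bounded, compactly supported density $\rho$.

**Assumption 2.2 (Regular density).** Assumption 2.1 holds, $\sqrt\rho$ is Lipschitz on $\mathbb R$, and $I$ lies in the open set $\{t:\rho(t)>0\}+[0,4d]$.

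Every compactly supported $C^2$ density has a Lipschitz square root. If $\rho(0)>0$, one may take $I=[0,4d]$. The support of $\rho$ may be arbitrarily short.

Let $\ell=H/h\ge2$ divide $n$, and partition $\Omega_h$ into cubes $\Omega_i$ with $\ell$ nodes per side. Let $\chi_i$ be multiplication by the indicator of $\Omega_i$, and set
$$
\Omega_i^+=\{x\in\Omega_h:\operatorname{dist}(x,\Omega_i)\le\ell\},\qquad
\Omega_i^\circ=\{x\in\Omega_h:\operatorname{dist}(x,\Omega_i)\le\ell-1\}.
$$
The patches $\Omega_i^+$ split into at most $\nu=3^d$ families of pairwise disjoint sets. For fixed $kh$, the quantities $\ell$ and $n^d/\ell$ are constant multiples of $kH$ and $k^{d-1}/H$.

**Definition 2.3 (Minimal coarse dimension).** A matrix has *range* $r$ if its $(x,y)$ entry vanishes whenever $|x-y|>r$. For nonsingular $B$, let
$$
n_*(r)=\min\Big\{\operatorname{rank}F:\ \|\mathrm{Id}-(L+F)B\|\le\tfrac12\ \text{ for some }L\text{ of range }r\Big\}.
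$$

Both $L$ and $F$ may depend on the whole medium, and $F$ may be dense. Additive, restricted, and hybrid two-level Schwarz preconditioners have the form $L+F$ with $r=O(\ell)$.

## 3. An Adaptive Coarse Space of Nearly Minimal Dimension

In this section $B$ is any nonsingular matrix of range 1. The construction combines known ingredients: block Cimmino projections [8], eigenproblems on spaces of local solutions [3, 15, 17], and an approximation of ideal interpolation [11] with logarithmically many layers, as in [18].

### 3.1. The preconditioner

Let $R_i$ be the restriction to $\Omega_i^\circ$ and let $B_i=R_iB$. The rows of $B_i$ are independent and supported in $\Omega_i^+$. Hence $B_iB_i^*$ is positive definite, even if a local Dirichlet problem is resonant. Set
$$
L_i=B_i^*(B_iB_i^*)^{-1}R_i,\qquad Q_i=L_iB,\qquad P_i=\mathbf 1_{\Omega_i^+}-Q_i.
$$
Then $Q_i$ is the orthogonal projection onto the range of $B_i^*$. Likewise, $P_i$ is the orthogonal projection onto the *local solutions*, the vectors $u$ supported in $\Omega_i^+$ with $B_iu=0$.

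In each subdomain we solve the Hermitian eigenproblem
$$
\chi_iP_i\chi_i\,\xi=\theta\,\xi,\qquad \xi\in\mathbb C^{\Omega_i}, \tag{3.1}
$$
and select the eigenvectors with $\theta>\eta:=1/(4\nu)$. Let $Z$ be the matrix whose orthonormal columns are all the selected vectors, extended by zero. Let $n_0$ be their number, and put $\Pi=ZZ^*$.

The matrix $S=\sum_iQ_i$ is Hermitian, and we write $\|u\|_S^2=\langle u,Su\rangle$. Since $\|B_iu\|\le\|B\|\,\|Q_iu\|$,
$$
\operatorname{cond}(B)^{-1}\|u\|\le\|u\|_S\le\sqrt\nu\,\|u\|. \tag{3.2}
$$
The coarse basis and the preconditioner are
$$
Z_m=\big(\mathrm{Id}-\nu^{-1}(\mathrm{Id}-\Pi)S\big)^mZ,\qquad
P^{-1}=\big(\mathrm{Id}+Z_m(Z_m^*SZ_m)^{-1}Z_m^*\big)\sum_iL_i.
$$
Because $\Pi Z_m=Z$, the coarse matrix is positive definite of order $n_0$.

**Theorem 3.1.** *If $m\ge4\nu\log(2\sqrt\nu\operatorname{cond}(B))$, then $P^{-1}B$ is self-adjoint in the $S$-inner product, with spectrum in $[(2\nu+11)^{-1},\nu+1]$. The conjugate gradient method therefore converges in the $S$-norm at a rate depending only on $d$.*

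*Proof.* Let $T=\sum_i\chi_iP_i$, so that $\mathrm{Id}-T=\sum_i\chi_iQ_i$. The selection rule gives $\|(\mathrm{Id}-\Pi)\chi_iP_i\|^2\le\eta$. The subdomains are disjoint, so
$$
\|(\mathrm{Id}-\Pi)Tu\|^2\le\eta\nu\|u\|^2=\tfrac14\|u\|^2,\qquad \|(\mathrm{Id}-T)u\|\le\|u\|_S. \tag{3.3}
$$
It follows that
$$
\|u\|\le2\|u\|_S\qquad\text{for }u\in\ker\Pi. \tag{3.4}
$$

Given $u$, let $z_j=Z_jZ^*u$. Let $z_\infty$ be the vector that satisfies $\Pi z_\infty=\Pi u$ and is $S$-orthogonal to $\ker\Pi$. Then $\|z_\infty\|_S\le\|u\|_S$, and (3.4) gives
$$
\|u-z_\infty\|\le2\|u\|_S,\qquad \|z_0-z_\infty\|\le2\|z_0\|_S\le2\sqrt\nu\,\|u\|.
$$
The errors $z_j-z_\infty$ lie in $\ker\Pi$, where the compression of $S$ has spectrum in $[1/4,\nu]$. Each step thus reduces their norm by the factor $1-1/(4\nu)$. The choice of $m$ and (3.2) give $\|z_m-z_\infty\|\le\|u\|_S$. Hence
$$
\|z_m\|_S^2+\|u-z_m\|^2\le\big((1+\sqrt\nu)^2+9\big)\|u\|_S^2\le(2\nu+11)\|u\|_S^2.
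$$

We have $P^{-1}B=S+Q_0$, where $Q_0$ is the $S$-orthogonal projection onto the range of $Z_m$. The upper bound follows from (3.2). For the lower bound,
$$
\|u\|_S^2=\langle Q_0u,Sz_m\rangle+\langle Su,u-z_m\rangle
\le\big(\|Q_0u\|_S^2+\|Su\|^2\big)^{1/2}\sqrt{2\nu+11}\,\|u\|_S,
$$
and the expression in parentheses equals $\langle u,S(S+Q_0)u\rangle$. ∎

The condition number affects only the supports of the coarse basis vectors, which have diameter $O(m\ell)$. It does not enter the threshold.

### 3.2. Comparison with all two-level iterations

**Theorem 3.2.** *For every integer $r\ge0$ with $(d+1)(r+1)\le\ell$,*
$$
n_*(2\ell)\le n_0\le(d+1)\,3^d\,n_*(r).
$$

*Proof.* The matrix $L=\sum_i\chi_iL_i$ has range $2\ell$, and $F=\Pi TB^{-1}$ has rank at most $n_0$. Since $\mathrm{Id}-(L+F)B=(\mathrm{Id}-\Pi)T$, the first inequality follows from (3.3).

Now let $L,F$ attain $n_*(r)$, and let $p=d+1$. Then
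$$
E:=(\mathrm{Id}-LB-FB)^p=\mathrm{Id}-L'B-F',
$$
where $L'=\sum_{j<p}(\mathrm{Id}-LB)^jL$ has range $\ell-1$ and $\operatorname{rank}F'\le p\,n_*(r)$. Moreover $\|E\|^2\le4^{-p}\le\eta$.

Take a family of disjoint patches, and let $\chi$ be the sum of the corresponding $\chi_i$. Let $\mathcal V$ be spanned by the vectors $P_i\xi$, with $\xi$ selected in this family. These are orthogonal eigenvectors of the operators $P_i\chi_iP_i$, with eigenvalues above $\eta$. Thus $\|\chi u\|^2>\eta\|u\|^2$ for nonzero $u\in\mathcal V$.

For $u\in\mathcal V$, the residual $Bu$ vanishes within distance $\ell-1$ of every subdomain of the family. Hence $\chi L'Bu=0$. If $\dim\mathcal V>p\,n_*(r)$, some nonzero $u\in\mathcal V$ also has $F'u=0$. Then $\chi Eu=\chi u$, contradicting $\|E\|^2\le\eta$. So each family contributes at most $p\,n_*(r)$ selected vectors, and there are at most $3^d$ families. ∎

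**Corollary 3.3 (Surface law).** *Let $B$ be the matrix (2.1) with $\omega=0$, assumed nonsingular, and let $\lambda\in I\subset(0,4d)$. There is $c=c(d,I)>0$ such that $n_*(r)\ge c\,n^d/r$ for all integers $1\le r\le cn$.*

*Proof.* Consider a full patch of side $3\ell$. Choose frequencies $\vartheta_2,\dots,\vartheta_d\in(2\pi/3\ell)\mathbb Z$, modulo $2\pi$, for which $\sum_{j=1}^d4\sin^2(\vartheta_j/2)=\lambda$ has a real solution $\vartheta_1$, and fix one such solution. For $\ell\ge\ell_0(d,I)$ there are $M\ge c\ell^{d-1}$ choices.

The waves $e^{i\vartheta\cdot x}$ are orthogonal local solutions on the patch, and each has the fraction $1/\nu$ of its squared norm in the central cube. The compression of $\chi_i$ to their span has trace $M/\nu$ and eigenvalues in $[0,1]$. At least $3M/(4\nu)$ of these exceed $\eta$. By the min-max principle, (3.1) selects at least that many vectors.

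The bound for one family in the proof of Theorem 3.2 does not require $\ell$ to divide $n$. Apply it to $\lfloor n/3\ell\rfloor^d$ disjoint patches with $\ell=\max\{\ell_0,(d+1)(r+1)\}$. ∎

## 4. Spreading of Waves in a Random Medium

We now work on the whole lattice with the Anderson operator $\mathcal H=A+\omega$. Let $z=\lambda+i\varepsilon$ with $0<\varepsilon\le1$, and let $G=(\mathcal H-z)^{-1}$. Then $G^T=G$ and $\varepsilon\|G\delta_a\|^2=\operatorname{Im}G_{aa}$. With $X$ denoting multiplication by $x_1$, define
$$
W(z)=\mathbb E\|XG\delta_0\|^2.
$$
The commutator $J=[\mathcal H,X]=[A,X]$ is real and antisymmetric, with $\|J\|\le2$. Since $X\delta_0=0$,
$$
XG\delta_0=GJG\delta_0,\qquad \varepsilon^3\|XG\delta_0\|^2\le4\operatorname{Im}G_{00}. \tag{4.1}
$$
By Plancherel's theorem, $\int_{\mathbb R}W\,d\lambda=2\pi\int_0^\infty e^{-2\varepsilon t}\,\mathbb E\|Xe^{-it\mathcal H}\delta_0\|^2dt$. The order $\varepsilon^{-3}$ therefore corresponds to ballistic motion.

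From now on, constants depend only on $d$, $\rho$, and $I$ unless stated otherwise.

**Theorem 4.1.** *(a) Under Assumption 2.1,*
$$
\int_IW(\lambda+i\varepsilon)\,d\lambda\le C\varepsilon^{-3}\big(\log(2/\varepsilon)\big)^{-1/2}.
$$
*(b) Under Assumption 2.2, there is $\alpha_0\in(0,1]$ such that*
$$
\int_IW(\lambda+i\varepsilon)\,d\lambda\le C\varepsilon^{-3+\alpha_0}.
$$

The idea is as follows. If $J$ commuted with $\mathcal H$, the vector $G^*JG\delta_0$ would be real. But up to a drift term, this vector depends on $\omega_0$ only through the scalar factor $G_{00}$, whose phase varies with $\omega_0$. Sections 4.1 and 4.2 turn this into an inequality. Section 4.3 shows that, up to a lower-order term, the phase varies appreciably on a fixed share of $W$. Section 4.4 integrates the resulting differential inequality in $\varepsilon$.

### 4.1. Dependence on one coefficient

We use the rank-one formulas and spectral averaging of [20, 22]. Fix a node $a$ and all coefficients except $t=\omega_a$. Write $\mathbb E_a$ and $\mathbb P_a$ for expectation and probability in $t$. The Schur complement formula gives
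$$
G=G^a+\zeta\,\varphi\varphi^T,\qquad \zeta=G_{aa}=\frac1{t-\sigma},\qquad \sigma=\sigma_1+i\kappa,\quad\kappa>0. \tag{4.2}
$$
Here $G^a$ is the resolvent with the node $a$ deleted, extended by zero, and $\varphi=G\delta_a/\zeta$. None of $G^a,\varphi,\sigma$ depends on $t$. We measure the spread of the phase of $\zeta$ by
$$
q_a=\min_{e\in\mathbb C,\ |e|=1}\frac{\mathbb E_a(\operatorname{Im}(e\zeta))^2}{\mathbb E_a|\zeta|^2}\in[0,\tfrac12].
$$
This random variable does not depend on $\omega_a$. We write $\mathbb E[Y;\mathcal E]$ for $\mathbb E[Y\mathbf 1_{\mathcal E}]$.

**Lemma 4.2.** *Under Assumption 2.1,*
$$
\mathbb E_a\operatorname{Im}\zeta\le\pi\|\rho\|_\infty,\qquad q_a\ge c\,(\mathbb E_a\operatorname{Im}\zeta)^2. \tag{4.3}
$$
*Suppose also that $\sqrt\rho$ is Lipschitz, $M\ge1$, and $\operatorname{dist}(\sigma,\operatorname{supp}\rho)<1/M$. Then, for $v,w\in\mathbb C$,*
$$
|v|^2+|w|^2\le C\,\mathbb E_a|v+\zeta w|^2, \tag{4.4}
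$$
$$
\mathbb P_a(|\zeta|>M)\le\frac CM,\qquad \mathbb E_a\big[|\zeta|^2;|\zeta|>M\big]\le C\Big(\frac{\rho(\sigma_1)}\kappa+\frac1M\Big), \tag{4.5}
$$
$$
\frac{\rho(\sigma_1)}\kappa\le C\Big(q_a+\frac1M\Big)\mathbb E_a|\zeta|^2. \tag{4.6}
$$

*Proof.* The angle $\vartheta=\arg\zeta\in(0,\pi)$ satisfies $|d\vartheta|=\operatorname{Im}\zeta\,dt=\kappa|\zeta|^2dt$. In this variable, the measure $\kappa|\zeta|^2\rho\,dt$ has density at most $\|\rho\|_\infty$ and total mass $\mathbb E_a\operatorname{Im}\zeta$. This proves the first bound in (4.3). For any $\vartheta_0$, at least half of the mass lies where $|\sin(\vartheta+\vartheta_0)|\ge\mathbb E_a\operatorname{Im}\zeta/(2\pi\|\rho\|_\infty)$. This proves the second.

Under the additional hypotheses, $\sigma$ is bounded and $\kappa<1/M$. Thus $\mathbb E_a|v+\zeta w|^2\ge c\,\mathbb E_a|tv+(w-\sigma v)|^2$. Since $t$ has positive variance, (4.4) follows.

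The Lipschitz condition gives
$$
\tfrac12\rho(\sigma_1)-C(t-\sigma_1)^2\le\rho(t)\le2\rho(\sigma_1)+C(t-\sigma_1)^2. \tag{4.7}
$$
The event $|\zeta|>M$ requires $|t-\sigma_1|<1/M$. Boundedness of $\rho$ and the upper bound in (4.7) then give (4.5).

For $t=\sigma_1+\kappa s$ with $|s|\le1$, we have $\zeta=\kappa^{-1}(s-i)^{-1}$. Integrating over these $t$ with the lower bound in (4.7) yields $\rho(\sigma_1)/\kappa\le Cq_a\mathbb E_a|\zeta|^2+C\kappa$. Since $\mathbb E_a|\zeta|^2\ge c$ by (4.4), we obtain (4.6). ∎

### 4.2. A random phase forces decay of the current

We use the current correlation measure; see, for example, [16]. Identify $L^2(\mathbb P;\ell^2(\mathbb Z^d))$ with the space of translation-covariant random kernels $K$, normed by $\mathbb E\|K\delta_0\|^2$. By stationarity, $K\mapsto K^T$ is an isometry. Hence left and right multiplication by $\mathcal H$ are commuting bounded self-adjoint operators on this space.

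Let $\mu$ be their joint spectral measure at the vector $J$. It is finite and compactly supported. For a continuous function $f(s,t)$, the functional calculus gives a kernel $f[J]$ with
$$
\mathbb E\|f[J]\delta_0\|^2=\int|f|^2\,d\mu.
$$
If $f(s,t)=f_1(s)f_2(t)$, then $f[J]=f_1(\mathcal H)Jf_2(\mathcal H)$. Moreover,
$$
f(s,t)=f(t,s)\quad\Longrightarrow\quad f[J]_{00}=0\ \text{ almost surely}. \tag{4.8}
$$
Indeed, for a symmetric polynomial $f$ the kernel $f[J]$ is antisymmetric, and the general case follows by uniform approximation.

Write $g_s=(s-z)^{-1}$. By (4.1), $W(z)=\int|g_s|^2|g_t|^2d\mu$. Define
$$
V(z)=\int|g_s|^2|g_t|^2\,\frac{(s-t)^2}{|s-z|^2+|t-z|^2}\,d\mu(s,t).
$$
The extra factor vanishes on the diagonal $s=t$, which carries the conserved part of the current.

**Lemma 4.3.** *Under Assumption 2.1, $\ \mathbb E\big[q_0\|XG\delta_0\|^2\big]\le7V(z)$.*

*Proof.* Let $\psi=G\delta_0$. Define a real vector and a real number by
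$$
R=\operatorname{Im}(G^*JG\delta_0),\qquad D=\langle\psi,X\psi\rangle/\|\psi\|,
$$
where the imaginary part is taken entrywise. We first show that
$$
\mathbb E\|R\|^2\le2V,\qquad \mathbb ED^2\le V. \tag{4.9}
$$

Since $\mathcal H$ and $J$ are real, $R=f[J]\delta_0$ with $f=\operatorname{Im}(\overline{g_s}g_t)=\varepsilon(s-t)|g_s|^2|g_t|^2$. The first bound follows from
$$
|s-z|^2|t-z|^2\ge\tfrac12\varepsilon^2\big(|s-z|^2+|t-z|^2\big).
$$

Next, $\langle\psi,X\psi\rangle=f_1[J]_{00}$ with $f_1=|g_s|^2g_t$. The antisymmetric part of $f_1$ is $\frac12(t-s)|g_s|^2|g_t|^2$. This is also the antisymmetric part of $\overline{g_s}f_2$, where
$$
f_2=(t-s)\,g_s|g_t|^2\,\frac{|g_s|^2}{|g_s|^2+|g_t|^2}.
$$
By (4.8), $\langle\psi,X\psi\rangle=\langle\psi,f_2[J]\delta_0\rangle$, so $|D|\le\|f_2[J]\delta_0\|$. The fraction in $f_2$ is at most 1, and its product with $|g_t|^2$ is $(|s-z|^2+|t-z|^2)^{-1}$. Thus $|f_2|^2$ is at most the integrand of $V$, which proves (4.9).

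Now apply (4.2) at $a=0$, so that $\psi=\zeta\varphi$. Decompose $X\varphi=y+\bar x\varphi$ with $y\perp\varphi$. Both $y$ and the scalar $\bar x$ are independent of $\omega_0$, and $|\bar x|\,\|\psi\|=|D|$. The operator
$$
U=(\mathcal H-z)(\mathcal H-\bar z)^{-1}=\mathrm{Id}-2i\varepsilon G^*
$$
is unitary, and $UG=G^*$. Since $y\perp\varphi$, formula (4.2) gives $G^*y=(G^a)^*y$. Therefore $w=Uy$ does not depend on $\omega_0$. By (4.1),
$$
G^*JG\delta_0=UX\psi=\zeta w+\bar x\,U\psi,\qquad \|X\psi\|^2=|\zeta|^2\|w\|^2+D^2.
$$
In particular, $\|\operatorname{Im}(\zeta w)\|\le\|R\|+|D|$. Applying the definition of $q_0$ to each entry of $w$ gives
$$
q_0\,\mathbb E_0\|X\psi\|^2\le\mathbb E_0(\|R\|+|D|)^2+\tfrac12\mathbb E_0D^2.
$$
By (4.9), the expectation of the right-hand side is at most $\big((1+\sqrt2)^2+\frac12\big)V\le7V$. ∎

### 4.3. Removing the weight $q_0$

Lemma 4.3 is weak if $W$ comes mainly from configurations in which $q_0$ is small. We exclude this by varying the coefficients in a cube of fixed size. Assumption 2.2 holds throughout this subsection. For a cube $\Lambda$, the symbols $\mathbb E_\Lambda$ and $\mathbb P_\Lambda$ refer to the coefficients in $\Lambda$, with the others fixed arbitrarily in $\operatorname{supp}\rho$. The block of $G$ on $\Lambda$ is $G_\Lambda$.

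The next lemma is a conditional form of Wegner's lower bound for the density of states [14, 22].

**Lemma 4.4.** *There are a cube $\Lambda'$ centered at $0$ and constants $c_0,\varepsilon_0>0$ such that*
$$
\mathbb P_{\Lambda'}\Big(\max_{a\in\Lambda'}q_a\ge c_0\Big)\ge c_0\qquad\text{for }\lambda\in I,\ \varepsilon\le\varepsilon_0.
$$

*Proof.* Fix $\lambda_0\in I$ and write $\lambda_0=t_0+e_0$ with $\rho(t_0)>0$ and $e_0\in[0,4d]$. Choose $\delta>0$ so that $\rho$ has a positive lower bound on $[t_0-2\delta,t_0+2\delta]$. Choose a finitely supported unit vector $v$ with $\|(A-e_0)v\|\le\delta/16$. Let $\Lambda'$ be any centered cube containing the support of $v$ and its neighbors.

Suppose that $|\lambda-\lambda_0|$, $\varepsilon$, and all $|\omega_a-t_0|$ with $a\in\Lambda'$ are at most $\delta/16$. The matrix $N=(G_{\Lambda'})^{-1}$ has negative definite imaginary part. Also $Nv=(\mathcal H-z)v$, so $\|Nv\|\le\delta/4$. Adding $s$ to every coefficient in $\Lambda'$ turns $G_{\Lambda'}$ into $(N+s)^{-1}$.

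The rational function $F(s)=\langle v,(N+s)^{-1}v\rangle$ has no poles in the closed lower half-plane and behaves like $1/s$ at infinity. By the Poisson formula, $\pi^{-1}\operatorname{Im}F(s)\,ds$ is a probability measure on $\mathbb R$, and
$$
\frac1\pi\int\frac{\delta^2}{s^2+\delta^2}\operatorname{Im}F(s)\,ds
=\delta\operatorname{Im}F(-i\delta)
=1-\operatorname{Re}\langle v,(N-i\delta)^{-1}Nv\rangle\ge\frac34.
$$
This measure therefore gives mass at least $1/2$ to $[-\delta,\delta]$.

Now $\operatorname{Im}F(s)\le\operatorname{Im}\operatorname{tr}(N+s)^{-1}$. Integrate over $|s|\le\delta$ and over the above box of coefficients. The lower bound on $\rho$ yields
$$
\sum_{a\in\Lambda'}\mathbb E_{\Lambda'}\operatorname{Im}G_{aa}\ge c.
$$
By (4.3), each $\mathbb E_a\operatorname{Im}G_{aa}$ is bounded. So, for some $a$, it exceeds a fixed positive constant with probability bounded below. The second bound in (4.3) proves the claim for $\lambda$ near $\lambda_0$. A finite cover of $I$, with one cube large enough for all its members, completes the proof. ∎

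Let $\Lambda$ be $\Lambda'$ enlarged by one layer of nodes, and write $|u|_\Lambda^2=\sum_{a\in\Lambda}|u(a)|^2$.

**Lemma 4.5.** *Let $\lambda\in I$, $\varepsilon\le\varepsilon_0$, and $u=Gf$ for a fixed $f\in\ell^2(\mathbb Z^d)$. Set*
$$
\mathcal G=\sum_{a\in\Lambda}\mathbb E_\Lambda\big[q_a|u(a)|^2\big],\qquad \mathcal U=\mathbb E_\Lambda|u|_\Lambda^2.
$$
*For every $\delta>0$ there is $C_\delta$, independent of $z$, $f$, and the coefficients outside $\Lambda$, such that*
$$
\mathbb E_\Lambda|u(0)|^2\le C_\delta\,\mathcal G+\delta\,\mathcal U.
$$

*Proof. Step 1: large diagonal entries.* We claim that, for $a,b\in\Lambda$ and $M\ge8$,
$$
\mathbb E_\Lambda\big[|u(b)|^2;|G_{aa}|>M\big]\le C\mathcal G+\frac CM\mathcal U. \tag{4.10}
$$
Fix all coefficients except $\omega_a$. We may assume that $\operatorname{dist}(\sigma,\operatorname{supp}\rho)<1/M$, since otherwise the event is empty. By (4.2),
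$$
u(a)=\zeta p,\qquad u(b)=u^a(b)+\zeta p\varphi(b),\qquad G_{bb}=G^a_{bb}+\zeta\varphi(b)^2,
$$
where $p=\varphi^Tf$ and $u^a=G^af$ do not depend on $\omega_a$. From (4.4) and (4.5),
$$
\mathbb E_a\big[|u(b)|^2;|\zeta|>M\big]\le\frac CM\mathbb E_a|u(b)|^2+C|p\varphi(b)|^2\frac{\rho(\sigma_1)}\kappa. \tag{4.11}
$$

If $|\varphi(b)|\le1$, then (4.6) bounds the last term by $C(q_a+1/M)\mathbb E_a|u(a)|^2$. Since $\varphi(a)=1$, this already proves (4.10) for $b=a$, and does so for every $M\ge1$.

Suppose $|\varphi(b)|>1$, and consider $\omega_a=\sigma_1+\kappa s$ with $|s|\le1$. On this interval $|(s-i)^{-1}-(s'-i)^{-1}|\ge|s-s'|/2$. Thus $(s-i)^{-1}$ lies within $1/8$ of any given complex number only on a set of length at most $1/2$. On a set of $s$ of length at least 1, we therefore have both
$$
|u(b)|\ge\frac{|p\varphi(b)|}{8\kappa},\qquad |G_{bb}|\ge\frac1{8\kappa}>\frac M8.
$$
Integrating over this set, and using (4.7), $\kappa<1/M$, and (4.4), gives
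$$
|p\varphi(b)|^2\frac{\rho(\sigma_1)}\kappa\le C\,\mathbb E_a\big[|u(b)|^2;|G_{bb}|>M/8\big]+\frac CM\mathbb E_a|u(b)|^2.
$$
Insert the two bounds in (4.11) and average over the remaining coefficients in $\Lambda$. The case of equal nodes, with $M/8$ in place of $M$, then gives (4.10).

*Step 2: large off-diagonal entries.* For $a\ne b$ in $\Lambda$, consider the event
$$
\mathcal E=\{|G_{aa}|\le M,\ |G_{bb}|\le M,\ |G_{ab}|>M^3\}.
$$
Replace $\omega_a$ by an independent copy $\omega_a+\Delta$, and mark the new quantities by a prime. The resolvent identity gives
$$
G'_{bb}=G_{bb}-\frac{\Delta G_{ab}^2}{1+\Delta G_{aa}},\qquad
u'=\frac{u+\Delta v}{1+\Delta G_{aa}},\qquad v=G_{aa}u-u(a)G\delta_a.
$$
On $\mathcal E$ the denominator has modulus at most $CM$. Projecting onto $u|_\Lambda$ shows that $|u+\Delta v|_\Lambda\ge|1+\Delta\tau|\,|u|_\Lambda$ for a real $\tau$ that does not depend on $\Delta$.

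Given the original coefficients, $\Delta$ is bounded and has a bounded density. Hence there is $c>0$, independent of $\tau$, such that $|\Delta|\ge c$ and $|1+\Delta\tau|\ge c$ with conditional probability at least $1/2$. On $\mathcal E$ these inequalities imply, for large $M$,
$$
|u'|_\Lambda\ge\frac{|u|_\Lambda}{CM},\qquad |G'_{bb}|\ge cM^5-M>M^4.
$$
The new configuration has the same law as the original one. Thus
$$
\mathbb E_\Lambda\big[|u|_\Lambda^2;\mathcal E\big]\le CM^2\,\mathbb E_\Lambda\big[|u|_\Lambda^2;|G_{bb}|>M^4\big].
$$
Using (4.10) at the levels $M$ and $M^4$, we conclude that
$$
\mathbb E_\Lambda\Big[|u|_\Lambda^2;\max_{a,b\in\Lambda}|G_{ab}|>M^3\Big]\le CM^2\mathcal G+\frac CM\mathcal U. \tag{4.12}
$$

*Step 3: bounded entries.* We claim that $|u(0)|^2\le C_M\mathcal G$ at every configuration with coefficients in $\operatorname{supp}\rho$ for which
$$
\max_{a,b\in\Lambda}|G_{ab}|\le M^3,\qquad |u|_\Lambda\le M|u(0)|. \tag{4.13}
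$$
Suppose not. After rescaling $f$, there is a sequence of choices of $z$, $f$, and exterior coefficients with $\mathcal G\to0$. Each has a configuration $\omega^\circ$ in $\Lambda$ that satisfies (4.13) and has $|u^\circ(0)|=1$. Pass to a subsequence along which $\omega^\circ$, $G^\circ_\Lambda$, and $u^\circ|_\Lambda$ converge.

For any other configuration in $\Lambda$, with $\Delta=\operatorname{diag}(\omega-\omega^\circ)$,
$$
G_\Lambda=(\mathrm{Id}+G_\Lambda^\circ\Delta)^{-1}G_\Lambda^\circ,\qquad
u|_\Lambda=(\mathrm{Id}+G_\Lambda^\circ\Delta)^{-1}u^\circ|_\Lambda. \tag{4.14}
$$
Inserting the limiting data defines rational functions $\widehat G$ and $\widehat u$ of $\omega\in\mathbb C^\Lambda$. The functions (4.14) converge to them outside the zero set of a nonzero polynomial. They satisfy
$$
\widehat u(0)\not\equiv0,\qquad \frac{\partial\widehat u(a)}{\partial\omega_b}=-\widehat G_{ab}\,\widehat u(b). \tag{4.15}
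$$

We show that $\widehat G_{ab}\not\equiv0$ for neighbors $a,b\in\Lambda'$. Take $\Delta=-i\beta\,\mathrm{Id}$ with $\beta>0$. The matrix $\mathrm{Id}-i\beta G^\circ_\Lambda$ has Hermitian part at least $\mathrm{Id}$, so it remains invertible in the limit. For each member of the sequence, the resulting block is symmetric and has norm at most $1/\beta$. For $x\in\Lambda'$ and $y\in\Lambda$ it satisfies
$$
(-i\beta+O(1))\,G_{xy}=\delta_{xy}+\sum_{x'\sim x}G_{x'y}.
$$
Taking $x=b$ gives $G_{bb}=i/\beta+O(\beta^{-2})$, and $G_{by}=O(\beta^{-2})$ for $y\ne b$. Taking $x=a$ and $y=b$ then gives $G_{ab}=-\beta^{-2}+O(\beta^{-3})$. These estimates are uniform along the sequence, so $\widehat G_{ab}\ne0$ at this point when $\beta$ is large.

Since $\Lambda'$ is connected, (4.15) now shows that $\widehat u(a)\not\equiv0$ for every $a\in\Lambda'$. Hence $\min_{a\in\Lambda'}|u(a)|$ converges to a positive limit for almost every real $\omega$. So there is $\gamma>0$ such that, for all late members of the sequence, this minimum exceeds $\gamma$ with probability at least $1-c_0/2$. Lemma 4.4 then gives $\mathcal G\ge c_0^2\gamma^2/2$, a contradiction.

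*Step 4: conclusion.* The event $|u|_\Lambda>M|u(0)|$ contributes at most $\mathcal U/M^2$ to $\mathbb E_\Lambda|u(0)|^2$. Together with (4.12) and Step 3, this yields
$$
\mathbb E_\Lambda|u(0)|^2\le(C_M+CM^2)\,\mathcal G+\frac CM\,\mathcal U.
$$
It remains to choose $M$ large. ∎

### 4.4. Proof of Theorem 4.1

Let $0\le\varpi\le1$ be a compactly supported Lipschitz function equal to 1 on $I$. In case (b), choose its support to be an interval that still satisfies Assumption 2.2, and use Lemma 4.5 for that interval.

We have $\int|s-\lambda||g_s|^2|g_t|^2d\lambda\le\pi\varepsilon^{-2}$. The convolution formula for Poisson kernels therefore gives
$$
\int\varpi(\lambda)|g_s|^2|g_t|^2d\lambda=\frac{2\pi\,\varpi(s)}{\varepsilon\big((s-t)^2+4\varepsilon^2\big)}+O(\varepsilon^{-2}).
$$
Define
$$
\Phi(\varepsilon)=\varepsilon+2\pi\int\frac{\varepsilon^2\,\varpi(s)}{(s-t)^2+4\varepsilon^2}\,d\mu,
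\qquad\text{so that}\qquad
\varepsilon\Phi'(\varepsilon)=\varepsilon+4\pi\int\frac{\varepsilon^2(s-t)^2\,\varpi(s)}{\big((s-t)^2+4\varepsilon^2\big)^2}\,d\mu.
$$
Both quantities are at least $\varepsilon$. Using $|s-z|^2+|t-z|^2\ge\frac12\big((s-t)^2+4\varepsilon^2\big)$, we obtain
$$
\varepsilon^3\!\int\varpi W\,d\lambda=\Phi(\varepsilon)+O(\varepsilon),\qquad
\varepsilon^3\!\int\varpi V\,d\lambda\le C\varepsilon\Phi'(\varepsilon). \tag{4.16}
$$
It thus suffices to bound $\Phi$.

(a) Let $Y=\varepsilon^3\mathbb E_0\|XG\delta_0\|^2$. By (4.1) and (4.3), $q_0\ge cY^2$. Jensen's inequality and Lemma 4.3 give
$$
(\varepsilon^3W)^3\le\mathbb EY^3\le C\,\mathbb E[q_0Y]\le C\varepsilon^3V.
$$
Integrate against $\varpi$, and apply Hölder's inequality and (4.16). The result is $\Phi^3\le C\varepsilon\Phi'$. Hence $\Phi(\varepsilon)^{-2}\ge\Phi(1)^{-2}+c\log(1/\varepsilon)$, which proves (a).

(b) Apply Lemma 4.5 with $f=\delta_y$, multiply by $y_1^2$, sum over $y$, and take the full expectation. On the right-hand side use $y_1^2\le2(y_1-a_1)^2+2a_1^2$, the symmetry of $G$, stationarity, and $\|G\delta_a\|\le1/\varepsilon$. This gives
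$$
W\le2|\Lambda|C_\delta\,\mathbb E\big[q_0\|XG\delta_0\|^2\big]+2|\Lambda|\delta\,W+C'_\delta\,\varepsilon^{-2}.
$$
Take $\delta=1/(4|\Lambda|)$. Since $W$ is finite, Lemma 4.3 yields $W\le CV+C\varepsilon^{-2}$ on the support of $\varpi$, for $\varepsilon\le\varepsilon_0$. By (4.16), $\Phi\le C_1\varepsilon\Phi'$ for some $C_1\ge1$. Therefore
$$
\Phi(\varepsilon)\le\Phi(\varepsilon_0)(\varepsilon/\varepsilon_0)^{1/C_1}.
$$
This proves (b) with $\alpha_0=1/C_1$. The range $\varepsilon_0\le\varepsilon\le1$ is absorbed in the constant. ∎

## 5. Dimension of the Coarse Space in a Random Medium

We return to the matrix (2.1). Its determinant is a nonzero polynomial in the $\omega_x$, so it is nonsingular almost surely and Section 3 applies.

**Lemma 5.1.** *Under Assumption 2.1, for $4\le r\le\ell$ and $0<\varepsilon\le1$,*
$$
\mathbb En_0\le Cn^d\Big(\frac r{\ell^2}+\varepsilon+\frac{W(\lambda+i\varepsilon)}{r^4}\Big).
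$$

*Proof.* Taking traces in (3.1) gives
$$
n_0\le\eta^{-1}\sum_i\sum_{x\in\Omega_i}\|P_i\delta_x\|^2.
$$
Since $P_i$ annihilates the range of $B_i^*$, we have $\|P_i\delta_x\|\le\|\delta_x-B^*w\|$ for every $w$ supported in $\Omega_i^\circ$. We choose $w$ with the cutoff
$$
\chi^r(y)=\min\{1,(2-2|y-x|/r)_+\}.
$$

First suppose that $x\in\Omega_i$ is at distance greater than $r$ from the boundary nodes. For $w=\chi^rG\delta_x$,
$$
B^*w-\delta_x=i\varepsilon\chi^rG\delta_x+[A,\chi^r]G\delta_x.
$$
By (4.3), the first term has mean square at most $\varepsilon\,\mathbb E\operatorname{Im}G_{xx}\le C\varepsilon$. The commutator has entries $O(1/r)$ and involves only nodes at distance at least $r/4$ from $x$. By stationarity and the symmetry between the coordinates,
$$
\mathbb E\|P_i\delta_x\|^2\le C\big(\varepsilon+r^{-4}W(\lambda+i\varepsilon)\big).
$$

There are at most $Crn^{d-1}$ other nodes. For these, use $\widetilde G=(B^*-i\varepsilon')^{-1}$ with $\varepsilon'>0$. Since $\operatorname{Im}\Gamma\ge0$, we have $\varepsilon'\|\widetilde G\delta_x\|^2\le\operatorname{Im}\widetilde G_{xx}$. Also $\widetilde G_{xx}=(\omega_x-\sigma)^{-1}$, where $\operatorname{Im}\sigma>0$ and $\sigma$ does not depend on $\omega_x$. As in (4.3),
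$$
\mathbb E\|\widetilde G\delta_x\|^2\le\pi\|\rho\|_\infty/\varepsilon'. \tag{5.1}
$$
Taking $w=\chi^\ell\widetilde G\delta_x$ and $\varepsilon'=1/\ell$ gives
$$
\mathbb E\|P_i\delta_x\|^2\le C(\varepsilon'^2+\ell^{-2})/\varepsilon'\le C/\ell.
$$
These nodes contribute at most $Crn^{d-1}/\ell\le Crn^d/\ell^2$. ∎

**Theorem 5.2.** *Let $B$ be the matrix (2.1), and let $n_0$ be the coarse dimension of the preconditioner of Theorem 3.1. The following bounds hold for all $n$, all divisors $\ell\ge2$ of $n$, and all $\Gamma$ allowed in Section 2.*

*(a) Under Assumption 2.1,*
$$
\int_I\mathbb En_0\,d\lambda\le C\,\frac{n^d}{\ell\,(\log\ell)^{1/16}}.
$$

*(b) Under Assumption 2.2, there are $\alpha>0$ and a function $\mathcal C\in L^1(I)$, depending only on $d$, $\rho$, and $I$, such that for almost every $\lambda\in I$,*
$$
\mathbb En_0\le\mathcal C(\lambda)\,\frac{n^d}{\ell^{1+\alpha}}.
$$
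*In particular, for almost every fixed positive $(kh)^2\in I$,*
$$
\mathbb En_0=O\Big(\frac{k^{d-1}}H\,(kH)^{-\alpha}\Big).
$$

*The same bounds hold for $n_*(2\ell)$.*

*Proof.* Since $n_0\le n^d$, we may assume that $\ell$ is large.

(a) Let $s=(\log\ell)^{-1/16}$, and take $r=s\ell$ and $\varepsilon=s/\ell$ in Lemma 5.1. The first two terms equal $s/\ell$. By Theorem 4.1(a), the integral of the third is at most $C\ell^{-1}s^{-7}(\log\ell)^{-1/2}=Cs/\ell$.

(b) By Theorem 4.1(b), the function
$$
\mathcal C_1(\lambda)=\sum_{j\ge0}2^{-j(3-\alpha_0/2)}\,W(\lambda+i2^{-j})
$$
is integrable over $I$. For dyadic $\varepsilon\le1$ it satisfies $W(\lambda+i\varepsilon)\le\mathcal C_1(\lambda)\varepsilon^{-3+\alpha_0/2}$.

Let $\alpha=\alpha_0/16$ and $r=\ell^{1-\alpha}$, and choose a dyadic $\varepsilon$ within a factor 2 of $\ell^{-1-\alpha}$. The first two terms in Lemma 5.1 are $O(\ell^{-1-\alpha})$. The third is at most
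$$
C\,\mathcal C_1(\lambda)\,\ell^{-4+4\alpha+(1+\alpha)(3-8\alpha)}\le C\,\mathcal C_1(\lambda)\,\ell^{-1-\alpha}.
$$
This proves (b) with $\mathcal C=C(1+\mathcal C_1)$. The last assertion follows from Theorem 3.2. ∎

**Remark 5.3.** The number of smoothing steps in Theorem 3.1 is logarithmic with high probability. If $\|B^{-1}\|\ge1/\varepsilon'$, then $\|\widetilde G\|\ge1/(2\varepsilon')$. Summing (5.1) over $x$ and applying Markov's inequality gives
$$
\mathbb P\big(\|B^{-1}\|\ge1/\varepsilon'\big)\le4\pi\|\rho\|_\infty n^d\varepsilon'.
$$
For bounded $\Gamma$, the choice $\varepsilon'=n^{-d-1}$ shows that $m=O(\log n)$ suffices with probability at least $1-C/n$. No inf-sup or nontrapping assumption is needed.

**Remark 5.4.** Corollary 3.3 and Theorem 5.2 bound the same quantity, $n_*(2\ell)$. Take $\ell/n$ small, so that the interface has on the order of $n^d/\ell$ unknowns. In the constant medium, the coarse problem must retain a fixed fraction of that number. In the random medium, the fraction tends to zero as $kH\to\infty$, in the sense of Theorem 5.2. The number of selected vectors in (3.1) follows both behaviors with the same threshold.

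## 6. Conclusion

For the finite difference Helmholtz equation at fixed $kh$, we have shown the following.

1. A local eigenproblem with a fixed threshold determines the minimal coarse dimension in every medium, up to constant factors in the dimension and in the range of the first level.
2. The order $k^{d-1}/H$ is necessary in a constant medium but not in a disordered one. Under Assumption 2.2, arbitrarily weak disorder gains a power of $kH$ at almost every admissible $kh$.
3. The gain follows from a polynomially sub-ballistic transport bound for the Anderson model, valid under the same assumption in every dimension.

Several questions remain open. The diffusive picture suggests about $(kH)^{d-2}$ modes per subdomain in three dimensions, and we do not prove this. The argument uses that each random coefficient is a rank-one perturbation, so it does not cover mesh refinement with a fixed random medium. It also does not identify the exceptional values of $kh$.
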